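\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\calq{{\mathcal{Q}}}
\def\calh{{\mathcal{H}}}
\def\rr{{\mathbb{R}}}
\def\ooo{{\Omega}}
\def\pp{{\partial}}
\def\vp{{\varepsilon}}
\def\lbb{{\lambda}}
\def\dist{{\rm dist}}
\def\divv{{\rm div}\,}
\newcommand{\step}[2]{\medskip\noindent$#1^\circ$. {\it #2}}

\title{Size of the mushy region and minimal control time in the two-phase Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the two-phase Stefan problem with a Neumann controller $u$ on a smooth bounded domain of $\rr^d$, $d\ge1$, for bounded, nondegenerate initial data of bounded variation. On each compact subset, the mushy region $\{|\theta(T)|\le\mu\}$ is shown to have volume at most $C(1+\|u\|_{L^1})\sqrt{(1+T)/\log(1/\mu)}$, and the interface $\{\theta(T)=0\}$ to have $(d-1)$-dimensional measure at most $C(1+\|u\|_{L^1})$. Together with a construction of layered solutions, this determines the least time in which controllers from a fixed ball of $L^p$, $1<p\le\infty$, can make a given set of positive measure mushy: it is of exact order $(\log(1/\mu))^{p/(3p-2)}$ as $\mu\to0$. The proofs use Kato's inequality, a De Giorgi iteration and Borsuk's theorem.
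\end{abstract}

\section{Introduction}\label{s1}

Let a body made of ice and water occupy a bounded domain $\ooo\subset\rr^d$, $d\ge1$, with smooth boundary $\Gamma$. Its enthalpy $y$ and its temperature $\theta=\beta(y)$ obey the two-phase Stefan problem
\begin{equation}\label{e1.1}
\begin{array}{ll}
\pp_ty-\Delta\beta(y)=0&\mbox{ in }\calq=(0,T)\times\ooo,\\[1mm]
\pp_\nu\beta(y)=u&\mbox{ on }\Sigma=(0,T)\times\Gamma,\\[1mm]
y(0)=y_0&\mbox{ in }\ooo,
\end{array}
\end{equation}
where the heat flux $u\in L^2(\Sigma)$ is the controller and
$$\beta(r)=k_1r\ \ (r<0),\qquad\beta(r)=0\ \ (0\le r\le\rho),\qquad\beta(r)=k_2(r-\rho)\ \ (r>\rho).$$
The constants $k_1,k_2$ and the latent heat $\rho$ are positive. For $\mu\ge0$, the {\it mushy region} and the {\it interface} at time $T$ are
$$\sigma^u_T(\mu)=\{x\in\ooo;\ |\theta(T,x)|\le\mu\},\qquad\Gamma^u_T=\sigma^u_T(0).$$
Up to a constant factor in $\mu$, the first set is $\{-\mu\le y(T)\le\rho+\mu\}$.

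Barbu \cite{B} studied the following problem.
\begin{quote}\it For a set $\ooo^*\subset\ooo$ of positive measure, find $u$ such that $\ooo^*\subset\sigma^u_T(\mu)$.\end{quote}
His theorem gives a solution for all $T>0$ and $\mu>0$ when $d\le3$ and \eqref{e1.1} is replaced by a uniformly parabolic regularization which depends on a parameter $\lbb>0$. Here we ask how much of this conclusion survives for \eqref{e1.1} itself, and how much heat and time are needed as $\mu\to0$.

Throughout, we assume that the initial state is not already mushy, in the following sense. We write $\theta_0=\beta(y_0)$.
\begin{itemize}
\item[(H)]\it $y_0\in L^\infty(\ooo)\cap BV(\ooo)$, and there is $A>0$ such that $|Z_r|\le Ar$ for all $r\in(0,1)$. Here $Z_r$ is the set of $x\in\ooo$ for which neither $\theta_0\ge r$ a.e.\ in $B_r(x)\cap\ooo$ nor $\theta_0\le-r$ a.e.\ in $B_r(x)\cap\ooo$.
\end{itemize}
This holds, for instance, if $\theta_0\in C^1(\overline\ooo)$ has no zero on $\Gamma$ and $\nabla\theta_0\ne0$ on $\{\theta_0=0\}$. Our main result (Theorem \ref{t3.1}) says that the mushy region is then thin, whatever the controller. Namely,
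\begin{quote}\it For every open set $\ooo_0\Subset\ooo$ there is $C$, independent of $T$, $u$ and $\mu\in(0,1)$, such that
\begin{align}
|\sigma^u_T(\mu)\cap\ooo_0|&\le C(1+\|u\|_{L^1(\Sigma)})\Big(\frac{1+T}{\log(1/\mu)}\Big)^{\frac12},\label{e1.2}\\
\calh^{d-1}(\Gamma^u_T\cap\ooo_0)&\le C(1+\|u\|_{L^1(\Sigma)}).\label{e1.3}
\end{align}
\end{quote}
So the above problem has no solution for $\mu=0$. For $\mu>0$, it can be solved with total heat $\|u\|_{L^1(\Sigma)}\le E$, where $E,T\ge1$, only if $\log(1/\mu)\le CTE^2$.

Conversely, if $E$ and $T/E$ are large enough, the whole of $\ooo$ can be made mushy with $\log(1/\mu)=cTE^2$, and the order in \eqref{e1.3} is attained as well (Theorem \ref{t4.1}). Under a constraint $\|u\|_{L^p(\Sigma)}\le U$, $1<p\le\infty$, the minimal time is of exact order $(\log(1/\mu))^{p/(3p-2)}$ (Theorem \ref{t4.2}). Thus, for large $T$, the closest approach to the melting temperature is $\exp(-cT^2)$ with controllers bounded in $L^2$, and $\exp(-cT^3)$ with a bounded flux, up to the value of $c$. Finally, for $d\le3$ and $\ooo^*$ with an interior point, the controllers of \cite[Corollary 3.2]{B} must have $L^2$-norm at least $c\sqrt{\log(1/\lbb)}$ (Theorem \ref{t5.1}). For fixed $T$, we do not claim that these lower bounds on $u$ are optimal.

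Most controllability results for Stefan problems concern solutions with one regular interface. In one dimension, Koga and Krstic \cite{KK} stabilize the two-phase system from the boundary. Ara\'ujo, Fern\'andez-Cara, L\'{\i}maco and Souza \cite{AFLS} prove its local null controllability with a source in each phase, and show that one source does not suffice if the interface stays inside the interval. For a two-dimensional one-phase problem with surface tension, see \cite{GM}. D\'{\i}az and Ramos \cite{DR} obtain approximate controllability in negative Sobolev spaces when the nonlinearity is essentially linear at infinity.

As regards general weak solutions, it is known that the set $\{0<y(t)<\rho\}$ does not grow (see G\"otz and Zaltzman \cite{GZ}). This gives no lower bound for $|\theta|$. Nochetto \cite{N} estimated the measure of the set where $|\theta|$ is small under structural conditions on the initial and boundary data, which an arbitrary controller need not satisfy. Nondegeneracy at individual free boundary points is false in general; see the discussion by Paiano and Velichkov \cite{PV}. We know of no earlier bound of the type \eqref{e1.2} or \eqref{e1.3} for arbitrary fluxes.

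We start from the classical $L^1$ estimate for translates of a solution (see, e.g., \cite{VH}), which bounds the perimeter of the phases. This alone is not enough: for $d\ge2$, a dust of ice may have small perimeter and large capacity, and so absorb heat very fast. We therefore use a measure which also records the perimeter destroyed before time $T$. We show that a ball in which this measure is small is cleared of one phase while a definite amount of heat is still to come, and that this phase does not return.

\bigskip\noindent{\bf Notations.} $|\cdot|_p$ is the norm of $L^p(\ooo)$, $V=H^1(\ooo)$, and $V'$ is its dual. $B_r(x)$ is the open ball with center $x$ and radius $r$, $B_r=B_r(0)$, and $[f]_B$ is the mean of $f$ over $B$. We denote by $|S|$ the Lebesgue measure of a set $S$, by $\calh^{d-1}$ the Hausdorff measure, and by $|Dy|$ the total variation measure of the spatial gradient of $y$. We set $f^\pm=\max\{\pm f,0\}$, $k_*=\min\{k_1,k_2\}$ and $k^*=\max\{k_1,k_2\}$. The positive constants $c,C$ may change from line to line.

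\section{Nondegeneracy in the two-phase Stefan system}\label{s2}

\begin{definition}\label{d2.1}
A weak solution to \eqref{e1.1} is a function $y\in L^\infty(0,T;L^2(\ooo))\cap W^{1,2}([0,T];V')$ such that $y(0)=y_0$, $\theta=\beta(y)\in L^2(0,T;V)$ and
\begin{equation}\label{e2.1}
\frac d{dt}\int_\ooo y\psi\,dx+\int_\ooo\nabla\theta\cdot\nabla\psi\,dx=\int_\Gamma u\psi,\quad\forall\psi\in V,\mbox{ a.e. }t\in(0,T).
\end{equation}
\end{definition}

We use the following classical facts (see, e.g., \cite{B93}, \cite{L}, \cite{Me}). There is a unique weak solution. It is nondecreasing with respect to $y_0$ and $u$, and
\begin{equation}\label{e2.2}
\frac d{dt}\int_\ooo\Big(\frac{(\theta^-)^2}{2k_1}+\frac{(\theta^+)^2}{2k_2}\Big)dx+|\nabla\theta|_2^2=\int_\Gamma u\theta.
\end{equation}
The solutions $y_\vp,\theta_\vp$ corresponding to $\beta(r)+\vp r$ satisfy $y_\vp\in L^2(0,T;V)$ and $\pp_ty_\vp\in L^2_{\rm loc}(\calq)$, and $y_\vp$ is bounded in $L^\infty(0,T;L^2(\ooo))$. As $\vp\to0$, $y_\vp(t)\to y(t)$ weakly in $L^2(\ooo)$ for each $t$, while $\theta_\vp\to\theta$ strongly in $L^2(\calq)$ and weakly in $L^2(0,T;V)$.

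The next lemma collects the consequences of Kato's inequality that we need.

\begin{lemma}\label{l2.2}
We have $y\in C([0,T];L^1(\ooo))$ and, in the sense of distributions,
\begin{gather}
\pp_t\theta^-\le k_1\Delta\theta^-,\qquad\pp_t\theta^+\le k_2\Delta\theta^+,\qquad\pp_t(\rho-y)^+\le\Delta\theta^-,\label{e2.3}\\
|Dy(t)|\le|Dy_0|+\Delta\int_0^t|\nabla\theta(s)|\,ds\quad\mbox{in }\ooo,\ \ \forall t\in[0,T].\label{e2.4}
\end{gather}
Moreover, with $C$ independent of $T$,
\begin{equation}\label{e2.5}
\int_\calq|\nabla\theta|\,dt\,dx\le C(|y_0|_1+\|u\|_{L^1(\Sigma)}).
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le\zeta\in C_0^\infty(\ooo)$, let $\xi$ be a unit vector, and put $D_hf=(f(\cdot+h\xi)-f)/h$. Since $D_hy_\vp$ and $D_h\theta_\vp$ have the same sign, Kato's inequality gives, for small $h$,
$$\int_\ooo|D_hy_\vp(t)|\zeta\,dx\le\int_\ooo|D_hy_0|\zeta\,dx+\int_0^t\!\!\int_\ooo|D_h\theta_\vp|\Delta\zeta\,dx\,ds.$$
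So $y_\vp(t)$ is bounded in $BV_{\rm loc}(\ooo)\cap L^2(\ooo)$, uniformly in $\vp$ and $t$. By compactness, $y_\vp(t)\to y(t)$ in $L^1(\ooo)$, and the weakly continuous function $t\mapsto y(t)$ is continuous in $L^1(\ooo)$. Letting $\vp\to0$, then $h\to0$, and averaging over $\xi$, we get \eqref{e2.4}.

Next, let $\gamma\in\{0,\rho\}$ and $0\le\phi\in C^1(\overline\calq)$. Test the equation for $y_\vp$ with $\pm\phi\min\{1,n(y_\vp-\gamma)^\pm\}$. Letting $n\to\infty$ and $\vp\to0$, we find
\begin{equation}\label{e2.6}
\int_\calq\big(\nabla\theta^\pm\cdot\nabla\phi-(y-\gamma)^\pm\pp_t\phi\big)\le\int_\ooo(y_0-\gamma)^\pm\phi(0)+\int_\Sigma|u|\phi.
\end{equation}
As $y^-=\theta^-/k_1$ and $(y-\rho)^+=\theta^+/k_2$, this contains \eqref{e2.3}.

Finally, for $F\in C_0^\infty(\calq;\rr^d)$ with $|F|\le1$, solve $k_2^{-1}\pp_t\phi+\Delta\phi=\divv F$, $\pp_\nu\phi=0$, $\phi(T)=0$. The Neumann heat semigroup satisfies $|\nabla e^{t\Delta}f|_1\le C(1+t^{-1/2})e^{-ct}|f|_1$ (see \cite[Lemma 1.3]{W}). By duality, $|\phi|\le C_*$ with $C_*$ independent of $T$ and $F$. Using $\phi+C_*$ in \eqref{e2.6} with $\gamma=\rho$, we get
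$$\int_\calq\nabla\theta^+\cdot F\le2C_*(|y_0|_1+\|u\|_{L^1(\Sigma)}).$$
The same argument with $\gamma=0$ applies to $\theta^-$, and \eqref{e2.5} follows.
\end{proof}

Let $f=\theta^\pm$, $\overline{B_{2s}(z)}\subset\ooo$ and $s^2\le t'\le t\le t''\le T$. By \eqref{e2.3}, the local maximum estimate and Caccioppoli's inequality for subsolutions of the heat equation give
\begin{gather}
\sup_{B_s(z)}f(t)\le\frac C{s^2}\int_{t-s^2}^t[f]_{B_{2s}(z)},\label{e2.7}\\
\int_{t'}^{t''}\Big(\sup_{B_s(z)}f+s\,[\,|\nabla f|\,]_{B_s(z)}\Big)dt\le C\int_{t'-s^2}^{t''}[f]_{B_{2s}(z)}dt.\label{e2.8}
\end{gather}
Here $C=C(d,k_1,k_2)$; one obtains \eqref{e2.8} by summing over time intervals of length $s^2/4$. In particular, $\theta$ is locally bounded. It is therefore continuous in $(0,T]\times\ooo$, by the theorem of Caffarelli--Evans \cite{CE} and DiBenedetto \cite{D} (extend $u$ by zero beyond $T$).

We set
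$$G_t(x)=\int_t^T|\nabla\theta(s,x)|\,ds,\qquad M=|Dy_0|+\Delta G_0.$$
Then \eqref{e2.4} reads
\begin{equation}\label{e2.9}
|Dy(t)|+\Delta G_t\le M,\quad\forall t\in[0,T].
\end{equation}
Taking $t=T$, we see that $M$ is a nonnegative Radon measure on $\ooo$.

\begin{proposition}\label{p2.3}
There are $\eta,C_0>0$, depending only on $d,k_1,k_2,\rho$, with the following property. Let $\overline{B_{10r}(x_0)}\subset\ooo$ and $\kappa\in(0,1]$. Assume that
$$M(B_{10r}(x_0))\le\eta r^{d-1},$$
and that either $\theta_0\ge\kappa$ a.e.\ in $B_{10r}(x_0)$ or $\theta_0\le-\kappa$ a.e.\ in $B_{10r}(x_0)$. Then
$$|\theta(T,x)|\ge\kappa\exp(-C_0(1+T/r^2)),\quad\forall x\in B_r(x_0).$$
\end{proposition}

We first show that a small supply of cold cannot freeze the water left behind by a melting front. It matters that the length of the time interval plays no role. Until the end of this section, constants depend only on $d,k_1,k_2,\rho$.

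\begin{lemma}\label{l2.4}
There is $c_*>0$ such that the following holds. Let $\overline{B_4}\subset\ooo$, $0\le t_0<T$, and let $\psi$ be a Lipschitz function on $[t_0,T]\times B_4$ with $|\nabla\psi|+|\Delta\psi|\le1$ and
$$\pp_t\psi\le0\ \mbox{ a.e. on }\{y<\rho\},\qquad y(t_0)\ge\rho\ \mbox{ a.e. on }\{\psi(t_0)>0\}.$$
If $a\in(0,1]$ and $\int_{t_0}^T\int_{B_4}\theta^-\le c_*a^{4d+2}$, then for each $t\in[t_0,T]$ we have $y(t)\ge\rho$ a.e.\ on $B_3\cap\{\psi(t)\ge a\}$.
\end{lemma}

\begin{proof}
For $j\ge0$, let
$$D_j=\{(t,x);\ \psi(t,x)>a(1-2^{-j}),\ |x|<3+2^{-j}\},\qquad J_j=\int_{D_j}\theta^-.$$
Choose $\zeta_j=F_j(\psi)\chi_j(x)$, with $F_j\ge0$ smooth and nondecreasing and $0\le\chi_j\in C_0^\infty(B_4)$, such that $\zeta_j=1$ on $D_{j+1}$, $\zeta_j$ and its derivatives vanish outside $D_j$, and
$$\zeta_j+|\nabla\zeta_j|+|\Delta\zeta_j|\le C4^ja^{-2}.$$
The function $w=(\rho-y)^+$ satisfies $w\,\pp_t\zeta_j\le0$, and $w\zeta_j=0$ at $t=t_0$. So the last inequality in \eqref{e2.3} gives
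\begin{equation}\label{e2.10}
\int w(t)\zeta_j(t)\,dx\le C4^ja^{-2}J_j,\quad\forall t\in[t_0,T].
\end{equation}
Put $f=\zeta_{j+1}\theta^-$. Since $w\zeta_j\ge\rho$ where $f>0$, we have
\begin{equation}\label{e2.11}
|\{f(t)>0\}|\le C4^ja^{-2}J_j.
\end{equation}
Moreover, $f(t_0)=0$ and $\theta^-\pp_t\zeta_{j+1}\le0$. The first inequality in \eqref{e2.3} yields, in $(t_0,T)\times\rr^d$,
$$\pp_tf-k_1\Delta f+f\le-2k_1\divv(\theta^-\nabla\zeta_{j+1})+\theta^-(k_1\Delta\zeta_{j+1}+\zeta_{j+1}).$$
Let $K$ be the fundamental solution of $\pp_t-k_1\Delta+1$ and let $q=2d/(2d-1)$. Then $K$ and $\nabla K$ belong to $L^1(0,\infty;L^q(\rr^d))$, because $\|\nabla K(t)\|_{L^q}=Ct^{-3/4}e^{-t}$ and $\|K(t)\|_{L^q}=Ct^{-1/4}e^{-t}$. By Duhamel's formula and Young's inequality,
$$\int_{t_0}^T\|f(t)\|_{L^q}dt\le C4^ja^{-2}J_j.$$
By \eqref{e2.11} and H\"older's inequality, we obtain
$$J_{j+2}\le\int_{t_0}^T\!\!\int f\le(C4^ja^{-2}J_j)^{1+\frac1{2d}}.$$
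Let $b=16^{2d+1}$. If $c_*$ is small, it follows by induction that $J_{2i}\le c_*a^{4d+2}b^{-i}$. Hence the right side of \eqref{e2.10} tends to zero along $j=2i$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2.3}]
Replacing $y$ by $y(r^2t,x_0+rx)$ divides the mass of $M$ by $r^{d-1}$. So we may assume $x_0=0$ and $r=1$. We take $\eta=\delta^{d+3}$, where $\delta>0$ is small and is fixed last. The constants $c,C,C_1$ do not depend on $\delta$.

\step1{A mean value inequality.} Let $0<s\le1$, $R\in\{4,9\}$ and $B_R(z)\subset B_9$. The equation
$$\Delta\zeta=|B_R|^{-1}{\bf1}_{B_R(z)}-|B_s|^{-1}{\bf1}_{B_s(z)}$$
has a $C^{1,1}$ solution which is radial about $z$ and vanishes outside $B_R(z)$. Its radial derivative at distance $\varrho\le R$ is $((\varrho/R)^d-\min\{1,(\varrho/s)^d\})/|\pp B_\varrho|$. Hence $0\le\zeta\le Cs^{-d}$, and $\zeta\ge c$ in $B_{R-1}(z)$. Testing \eqref{e2.9} with $\zeta$, we get
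\begin{equation}\label{e2.12}
c\,|Dy(t)|(B_{R-1}(z))+[G_t]_{B_R(z)}\le[G_t]_{B_s(z)}+Cs^{-d}\eta.
\end{equation}
The function $g(t)=[G_t]_{B_1}$ is absolutely continuous and nonincreasing, and $g(T)=0$. For $z=0$, $s=1$, $R=9$, we find
\begin{equation}\label{e2.13}
|Dy(t)|(B_8)+\int_{B_9}G_t\,dx\le C(g(t)+\eta).
\end{equation}
Since $\beta$ is Lipschitz, $-g'(t)=[\,|\nabla\theta(t)|\,]_{B_1}\le C_1(g(t)+\eta)$. Therefore
\begin{equation}\label{e2.14}
g(t)+\eta\le e^{C_1(t'-t)}(g(t')+\eta),\quad0\le t\le t'\le T.
\end{equation}

\step2{One phase dominates.} Let $t_1=\min\{t;\ g(t)\le\delta\}$. Fix $\omega\in C_0^\infty(B_8)$ with integral $1$, and let $m=\int y(t_1)\omega\,dx$. By \eqref{e2.1} and \eqref{e2.13}, $|\int y(t)\omega\,dx-m|\le C\delta$ for $t\ge t_1$. By \eqref{e2.13} and Poincar\'e's inequality,
\begin{equation}\label{e2.15}
\int_{B_8}|y(t)-m|\,dx\le C\delta,\quad\forall t\in[t_1,T].
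\end{equation}
The substitution $y\to\rho-y$ changes the sign of $\theta$ and exchanges $k_1$ and $k_2$. So we may assume $m\ge\rho/2$. Then
\begin{equation}\label{e2.16}
|\{\theta(t)<0\}\cap B_8|\le C\delta,\quad\forall t\in[t_1,T].
\end{equation}
In particular, $\theta^-(t)$ vanishes on half of $B_8$, and Poincar\'e's inequality and \eqref{e2.13} give
\begin{equation}\label{e2.17}
\int_{t_1}^T\!\!\int_{B_8}\theta^-\le C\int_{B_8}G_{t_1}\,dx\le C\delta.
\end{equation}

Suppose that $t_1=0$. By \eqref{e2.16}, we are in the case $\theta_0\ge\kappa$. Lemma \ref{l2.4}, with $\psi\equiv1$ and $a=1$, shows that $y\ge\rho$ in $[0,T]\times B_3$. There $\theta$ is a nonnegative solution of $\pp_t\theta=k_2\Delta\theta$. Comparison with the first Dirichlet eigenfunction of $B_3$ gives $\theta(T)\ge c\kappa e^{-CT}$ in $B_1$, as desired.

From now on $t_1>0$, so that $g(t_1)=\delta$. Let $t_2=t_1+1$, and choose $t_3$ with $g(t_3)=\delta^{d+2}$. By \eqref{e2.14}, for small $\delta$ we have $t_3\ge t_1+4$, $T\ge t_3+4$ and
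\begin{equation}\label{e2.18}
g(t_2+1)\ge c\delta,\qquad g(t_3+2)-g(T-1)\ge c\delta^{d+2}.
\end{equation}
Let $n=8d+4$, and let $I_i$ be the integral of $\theta^-$ over $(t_1+\frac in,T)\times B_{8-i/n}$, $0\le i\le n$. By \eqref{e2.16}, and by \eqref{e2.8} on balls of radius $1/(2n)$, we have $I_{i+1}\le C\delta I_i$. In view of \eqref{e2.17}, this yields
\begin{equation}\label{e2.19}
\int_{t_2}^T\!\!\int_{B_7}\theta^-\le C\delta^{8d+5}.
\end{equation}

\step3{The other phase disappears.} Let $\Theta=1+m$. By \eqref{e2.7} and \eqref{e2.15}, $|y|\le C\Theta$ in $[t_2,T]\times B_7$. We use Duvaut's time integral of the temperature, stopped at $t_3$:
$$W(t,x)=\int_{t_2}^{\min\{t,t_3\}}\theta(s,x)\,ds,\quad t\in[t_2,T].$$
We have $\Delta W(t)=y(\min\{t,t_3\})-y(t_2)$, so $|\Delta W|\le C\Theta$ in $B_7$. Also $\int_{B_7}|\nabla W(t)|\,dx\le C\delta$ by \eqref{e2.13}. The interior gradient estimate gives $|\nabla W|\le C\Theta$ in $B_4$. Moreover,
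\begin{equation}\label{e2.20}
W(t_3,z)\ge[W(t_3)]_{B_{2s}(z)}-C\Theta s^2,\quad z\in B_3,\ 0<s\le1.
\end{equation}
We claim that
\begin{equation}\label{e2.21}
W(t_3,z)\ge c\delta^2\Theta,\quad\forall z\in B_3.
\end{equation}

If $m>\rho+1$, then $\beta(m)\ge c\Theta$, and \eqref{e2.15}, \eqref{e2.20} give
$$W(t_3,z)\ge(t_3-t_2)(c\Theta-Cs^{-d}\delta)-C\Theta s^2.$$
Taking first $s$ and then $\delta$ small, we get \eqref{e2.21}.

If $m\le\rho+1$, then $\Theta\le C$. Since $B_4(z)\supset B_1$, it follows from \eqref{e2.12} and \eqref{e2.18} that $[G_{t_2+1}]_{B_s(z)}\ge c\delta-Cs^{-d}\eta$. By \eqref{e2.13}, $[G_{t_3}]_{B_s(z)}\le Cs^{-d}\delta^{d+2}$. Thus
$$\int_{t_2+1}^{t_3}[\,|\nabla\theta|\,]_{B_s(z)}dt\ge c\delta-Cs^{-d}\delta^{d+2}.$$
Applying \eqref{e2.8} to $\theta^+$ and $\theta^-$, we infer that
$$\int_{t_2}^{t_3}[\,|\theta|\,]_{B_{2s}(z)}dt\ge c\delta s-Cs^{1-d}\delta^{d+2}.$$
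As $\theta=|\theta|-2\theta^-$, estimates \eqref{e2.19} and \eqref{e2.20} now give
$$W(t_3,z)\ge c\delta s-Cs^2-Cs^{1-d}\delta^{d+2}-Cs^{-d}\delta^{8d+5}.$$
Take $s=c_0\delta$, with $c_0$ a small constant. The first two terms add up to a positive multiple of $\delta^2$, and the others are $O(\delta^3)$. This proves \eqref{e2.21}.

Now $W(t_2)=0$, and $\pp_tW\le0$ on $\{y<\rho\}$. So Lemma \ref{l2.4} applies with $t_0=t_2$, $\psi=W/(C\Theta)$ and $a=c\delta^2$. Its smallness condition follows from \eqref{e2.19}, because $a^{4d+2}$ is of order $\delta^{8d+4}$. We conclude that $y\ge\rho$ in $[t_3,T]\times B_3$.

\step4{Some heat remains.} We now fix $\delta$. In $[t_3,T]\times B_3$, $\theta$ is a nonnegative solution of the heat equation. By \eqref{e2.18} and \eqref{e2.8},
$$\int_{t_3+1}^{T-1}[\theta]_{B_2}dt\ge c\delta^{d+2}.$$
Hence $\theta\ge c\delta^{d+2}/T$ at some point of $[t_3+1,T-1]\times B_2$. Harnack's inequality gives $\sup_{B_2}\theta(t)\le C\inf_{B_2}\theta(t')$ whenever $t\ge t_3+1$, $t'\le T$ and $1\le t'-t\le2$. Using it at most $T$ times, we obtain $\theta(T)\ge e^{-C_0(1+T)}$ in $B_1$.
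\end{proof}

\section{The size of the mushy region}\label{s3}

\begin{theorem}\label{t3.1}
Assume {\rm(H)} and let $\ooo_0\Subset\ooo$ be open. There is a constant $C$, depending only on $\ooo,\ooo_0,k_1,k_2,\rho$ and $y_0$, such that
\begin{equation}\label{e3.1}
|\{x\in\ooo_0;\ \dist(x,\sigma^u_T(\mu))<r\}|\le C(1+\|u\|_{L^1(\Sigma)})\,r
\end{equation}
for all $T>0$, $u\in L^2(\Sigma)$, $r>0$ and $0\le\mu\le\exp(-(1+T)/r^2)$.
\end{theorem}

\begin{corollary}\label{c3.2}
Under {\rm(H)}, estimates \eqref{e1.2} and \eqref{e1.3} hold. If $\ooo^*\subset\ooo$ has positive measure, there is $C$, independent of $T$ and $u$, such that
\begin{equation}\label{e3.2}
\|\theta(T)\|_{L^\infty(\ooo^*)}\ge\exp\big(-C(1+T)(1+\|u\|_{L^1(\Sigma)})^2\big).
\end{equation}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{t3.1}]
Let $20r_0=\min\{1,\dist(\ooo_0,\Gamma)\}$, and let $\ooo_1$ be the $10r_0$-neighborhood of $\ooo_0$. Testing $M$ with a fixed cutoff function and using \eqref{e2.5}, we get $M(\ooo_1)\le C(1+\|u\|_{L^1(\Sigma)})$. For $0<s\le r_0$, let
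$$X_s=Z_{10s}\cup\{x\in\ooo_0;\ M(B_{10s}(x))>\eta s^{d-1}\}.$$
By Fubini's theorem, $\int_{\ooo_0}M(B_{10s}(x))\,dx\le Cs^dM(\ooo_1)$. Together with (H), this gives
$$|X_s|\le C(1+\|u\|_{L^1(\Sigma)})\,s.$$
If $x\in\ooo_0\setminus X_s$, Proposition \ref{p2.3} with $\kappa=10s>e^{-1/s^2}$ shows that
$$|\theta(T)|>\exp(-(C_0+1)(1+T)/s^2)\quad\mbox{in }B_s(x).$$
Take $s=r\sqrt{C_0+1}$. If $s\le r_0$, the set in \eqref{e3.1} is contained in $X_s$. If $s>r_0$, then \eqref{e3.1} is trivial.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c3.2}]
For \eqref{e1.2}, take $r^2=(1+T)/\log(1/\mu)$. Choosing $\ooo_0$ with $|\ooo^*\cap\ooo_0|>0$, we deduce \eqref{e3.2}. For \eqref{e1.3}, take a maximal family of disjoint balls of small radius $r$ with centers in $\Gamma_T^u\cap\ooo_0$. By \eqref{e3.1} on a slightly larger open set, it has at most $C(1+\|u\|_{L^1(\Sigma)})r^{1-d}$ members. The doubled balls cover $\Gamma_T^u\cap\ooo_0$, and we let $r\to0$.
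\end{proof}

\section{The controllability result}\label{s4}

We now show that \eqref{e3.2} and \eqref{e1.3} are attained, up to the constants, when the time is at least proportional to the heat. In this section, constants may depend on $\ooo,k_1,k_2,\rho$ and $y_0$.

\begin{theorem}\label{t4.1}
Assume {\rm(H)} and let $\ooo_0\Subset\ooo$ be open and nonempty. There are $c,C>0$ such that, for all $E\ge C$ and $T\ge CE$, some $u\in L^\infty(\Sigma)$ satisfies
$$\|u\|_{L^1(\Sigma)}\le E,\qquad|\theta(T)|_\infty\le\exp(-cTE^2),\qquad\calh^{d-1}(\Gamma^u_T\cap\ooo_0)\ge cE.$$
\end{theorem}

\begin{theorem}\label{t4.2}
Assume {\rm(H)}. Let $1<p\le\infty$, $U>0$, and let $\ooo^*\subset\ooo$ have positive measure. Denote by $T^*(\mu)$ the infimum of all $T$ for which there is $u\in L^2(\Sigma)$ with $\|u\|_{L^p(\Sigma)}\le U$ and $\ooo^*\subset\sigma^u_T(\mu)$. Then there are $c,C>0$ such that, for all small $\mu>0$,
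$$c\Big(\log\frac1\mu\Big)^{\frac p{3p-2}}\le T^*(\mu)\le C\Big(\log\frac1\mu\Big)^{\frac p{3p-2}}.$$
For $p=\infty$ the exponent is $\frac13$.
\end{theorem}

The controller heats and cools alternately, so as to leave layers of ice and water of thickness $O(1/N)$. Each layer then loses its heat, or its cold, at a rate of order at least $N^2$. We may assume that $\overline\ooo\subset\{0<x_1<\ell\}$, and we set $\tau_0=5\ell^2/k_*$.

\begin{lemma}\label{l4.3}
Let $y_0$ be constant, $N\ge1$ an integer and $T\ge2\tau_0N$. Then there is $u$ with $|u|\le CN/T$ on $\Sigma$ such that $|\theta(T)|_\infty\le C\exp(-cTN^2)$. Moreover, $\theta(T)$ is the restriction to $\ooo$ of a function of $x_1\in[0,\ell]$ which has a zero in each interval of length $C/N$.
\end{lemma}

\begin{proof}
$1^\circ$. {\it Planar solutions.} For a Lipschitz function $f$ on $[0,T]$, let $y$ solve \eqref{e1.1} on the interval $(0,\ell)$, with
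$$\theta_x(t,0)=0,\qquad\theta_x(t,\ell)=f'(t),\qquad y(0,x)=\frac\rho2+\frac{f(0)}\ell.$$
The function $v(t,x)=\int_0^x(y(t,\xi)-\rho/2)\,d\xi$ satisfies $v_t=\theta_x$, $v(t,0)=0$ and $v(t,\ell)=f(t)$. For two such solutions, and a constant $\gamma$ which bounds $v-\tilde v$ at both ends of the interval, we have
\begin{equation}\label{e4.1}
\frac12\frac d{dt}\int_0^\ell((v-\tilde v-\gamma)^+)^2dx=-\int_{\{v-\tilde v>\gamma\}}(\theta-\tilde\theta)(y-\tilde y)\,dx\le0.
\end{equation}
So $v-\tilde v$ obeys the maximum principle. Extend $v$ as a stationary solution to $t<0$, and compare it with its translates in time. This gives
\begin{equation}\label{e4.2}
|\theta_x|=|v_t|\le\|f'\|_\infty.
\end{equation}
Since $y$ is continuous in $L^1$, it follows that $\theta$ is continuous on $[0,T]\times[0,\ell]$. The mean of $y(t)$ is $\rho/2+f(t)/\ell$, so $\theta(t)$ takes the value $\beta(\rho/2+f(t)/\ell)$ somewhere. Hence
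\begin{equation}\label{e4.3}
\Big|\theta(t,x)-\beta\Big(\frac\rho2+\frac{f(t)}\ell\Big)\Big|\le\ell\|f'\|_\infty.
\end{equation}
Viewing $y$ and $v$ as functions of $x_1$ on $\ooo$, we have, for $\psi\in V$,
$$\int_\ooo\Big(y-\frac\rho2\Big)\psi\,dx=-\int_\ooo v\,\pp_1\psi\,dx+\int_\Gamma v\nu_1\psi.$$
Differentiating in $t$, we see that $y(t,x_1)$ solves \eqref{e1.1} on $\ooo$ with the controller $u=v_t(t,x_1)\nu_1$, and $|u|\le\|f'\|_\infty$. It is thus enough to work on $(0,\ell)$.

\step2{Forming the layers.} Let $\tau=T/(2N)\ge\tau_0$, $q_0=\ell(y_0-\rho/2)$ and $P=\rho\ell+|q_0|$. For $q=(q_1,\dots,q_N)\in[-P,P]^N$, let $f$ be the piecewise affine function with $f(j\tau)=q_j$, $0\le j\le N$, which is constant for $t\ge N\tau$. Then $|f'|\le2P/\tau$. We claim that the map
$$\Phi(q)=\big(v(N\tau,i\ell/N)\big)_{i=1}^N$$
has a zero in this cube.

For $s\in[0,1]$, define $\Phi_s$ in the same way, with $k_1$ replaced by $(1-s)k_1+sk_2$ and $q_0$ by $(1-s)q_0$. By \eqref{e4.2} and \eqref{e4.3}, $y$ is bounded and $v$ is Lipschitz, uniformly in $s,q,N$ and $\tau$. For two values $s,\tilde s$, the right side of \eqref{e4.1} is at most $C|s-\tilde s|$. Hence $\Phi_s(q)$ is continuous in $(s,q)$. The map $\Phi_1$ is odd, by the symmetry $y\to\rho-y$. By Borsuk's theorem and the homotopy invariance of the degree, it suffices to show that no $\Phi_s$ vanishes on the boundary of the cube.

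Suppose that $\Phi_s(q)=0$ and $|q_j|=P$ for some $j\ge1$. As $q_N=v(N\tau,\ell)=0$, we have $j<N$. By \eqref{e4.3},
$$|\theta(j\tau,x)|\ge\frac{k_*P}{2\ell}-\frac{2P\ell}\tau>0,\quad\forall x\in[0,\ell].$$
So $y(j\tau)$ satisfies (H), and Corollary \ref{c3.2} shows that $\theta(N\tau)\ne0$ a.e. On each of the $N$ intervals $((i-1)\ell/N,i\ell/N)$, the function $y(N\tau)-\rho/2$ has mean zero, so $\theta(N\tau)$ takes both signs there. Consequently, there are points $0<\xi_0<\dots<\xi_N<\ell$ at which the signs of $\theta(N\tau)$ alternate.

We now count sign changes in the manner of Sturm (cf.\ Matano \cite{Ma}). Let $R=[j\tau,N\tau]\times[0,\ell]$. Let $\Lambda$ be the arc of $\pp R$ which runs along $\{t=j\tau\}$ from $x=0$ to $x=\ell$, and then along $\{x=\ell\}$. Give the first side the sign of $\theta(j\tau)$, and each of the $N-j$ open segments $(i\tau,(i+1)\tau)\times\{\ell\}$ the sign of $f'$ on it.

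Every connected component $O$ of $R\cap\{\theta\ne0\}$ contains a point of $\Lambda$ which has been given the sign of $\theta$ in $O$. Indeed, suppose not. In $O$, $\theta$ solves a linear heat equation with the above Neumann conditions. So $w=(|\theta|-\vp)^+{\bf1}_O$ satisfies $w(j\tau)=0$ and $\frac d{dt}\int w^2dx\le0$. Then $w=0$ for every $\vp>0$, which is absurd.

Join each $(N\tau,\xi_i)$ to such a point $b_i\in\Lambda$ by a path in its component. Consecutive paths carry opposite signs and cannot cross. Hence $b_0,\dots,b_N$ lie in this order on $\Lambda$, with alternating signs. But $\Lambda$ has only $N-j+1\le N$ pieces. This contradiction proves the claim.

\step3{Decay.} Let $\Phi(q)=0$. Then $f=0$ for $t\ge N\tau$, and $|v(N\tau)|\le C/N$ because $v$ is Lipschitz. By \eqref{e4.1} with $\tilde v=0$, and likewise for $-v$, we have $|v(t)|\le C/N$ for all $t\ge N\tau$. On an interval where $\theta(t)$ has no zero, $v_x$ has a constant sign and $|v_x|\ge\rho/2$. Such an interval has length at most $C/N$. It is not all of $[0,\ell]$, since $v(t,0)=v(t,\ell)$. Therefore
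$$\int_0^\ell\theta^2dx\le\frac C{N^2}\int_0^\ell\theta_x^2\,dx,\qquad\sup_x|\theta|^3\le3\sup_x|\theta_x|\int_0^\ell\theta^2dx,\quad t\ge N\tau.$$
By the first inequality and \eqref{e2.2} on $(T/2,T)$, we have $\int_0^\ell\theta^2(T)\,dx\le Ce^{-cTN^2}$. The second inequality and \eqref{e4.2} complete the proof.
\end{proof}

The use of Borsuk's theorem in step $2^\circ$ is modelled on its use for linear moment problems, as in the Hobby--Rice theorem \cite{HR}. The next lemma reduces general data to constant data. It uses the familiar device of waiting until a small control suffices, so that positivity is kept (cf.\ \cite{LTZ}).

\begin{lemma}\label{l4.4}
Let $y_0\in L^\infty(\ooo)$ and $\vp\in(0,1]$. There are $T_0>0$ and a controller $u$ on $(0,T_0)\times\Gamma$ such that $y(T_0)$ is constant, $|u|\le\vp$ and $\|u\|_{L^1}\le C$, where $C$ is independent of $\vp$.
\end{lemma}

\begin{proof}
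Consider the planar solution with initial value $-|y_0|_\infty$ and $f'=\vp$. Its flux on $\Gamma$ is at most $\vp$. By \eqref{e4.3}, its temperature is at least $1$ at a time $C/\vp$. By comparison, the same is true for the solution with data $y_0$ and $u=\vp$. After that time we put $u=0$. Then $\theta$ solves the linear heat equation, and it converges in $C^3(\overline\ooo)$ to a constant $\bar\theta\ge1$.

When $\theta-\bar\theta$ is small enough, extend it to a small $C^3$ function with compact support in a ball $B\supset\overline\ooo$. The Dirichlet heat equation on $B$ is null controllable in time $1$ by an $L^2$ source supported in any given smaller ball, with norm bounded linearly by that of the datum \cite{FI}. Choose this smaller ball away from $\overline\ooo$. By interior regularity, the controlled solution $w$ is small in $C([0,1];C^1(\overline\ooo))$. So $\bar\theta+w$ is positive in $\ooo$, and it is the temperature of a solution to \eqref{e1.1} with $|u|=|\pp_\nu w|\le\vp$.
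\end{proof}

\begin{proof}[Proof of Theorem \ref{t4.1}]
Apply Lemma \ref{l4.4} with $\vp=1$. Then apply Lemma \ref{l4.3} on the remaining interval, of length $T-T_0\ge T/2$, with $N=\lfloor c_1E\rfloor$. The total heat is at most $C+CN\le E$ if $c_1$ is small and $E$ is large. The bound for $\theta(T)$ follows. Moreover, $\Gamma^u_T$ contains at least $cN$ parallel sections of a fixed cube in $\ooo_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4.2}]
By H\"older's inequality, $\|u\|_{L^1(\Sigma)}\le CUT^{1-1/p}$. If $\ooo^*\subset\sigma_T^u(\mu)$, then \eqref{e3.2} gives $\log(1/\mu)\le C(1+T)^{3-2/p}$, which is the lower bound.

For the upper bound, apply Lemma \ref{l4.4} with $\vp$ so small that its controller has $L^p$-norm at most $C\vp^{1-1/p}\le U/2$. Then apply Lemma \ref{l4.3} on an interval of large length $S$, with $N=\lfloor c_1S^{1-1/p}\rfloor$. If $c_1$ is small, then $S\ge2\tau_0N$ and this second controller has $L^p$-norm at most $CNS^{1/p-1}\le U/2$. We obtain
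$$|\theta(T_0+S)|_\infty\le C\exp(-cS^{3-2/p}),$$
and this is at most $\mu$ for $S=C(\log(1/\mu))^{p/(3p-2)}$.
\end{proof}

\section{The regularized system}\label{s5}

The model of \cite{B} is
\begin{equation}\label{e5.1}
\pp_tz=\divv(H_\lbb(z)\nabla z)\mbox{ in }\calq,\quad H_\lbb(z)\nabla z\cdot\nu=u\mbox{ on }\Sigma,\quad z(0)=y_0,
\end{equation}
where
$$H_\lbb(z)(t,x)=\frac1\lbb\int_t^{t+\lbb}\!\!\int_{B_1}h_\lbb(z(s,x-\lbb\xi))\varphi(\xi)\,d\xi\,ds$$
and $\varphi\ge0$ is a mollifier supported in the unit ball. With $\vp=\lbb^\alpha$, the function $h_\lbb$ equals $k_1$ on $(-\infty,-\vp]$, $\vp$ on $[0,\rho]$ and $k_2$ on $[\rho+\vp,\infty)$. It satisfies $\vp\le h_\lbb\le k^*$ and $|h_\lbb'|\le k^*/\vp$. We allow any measurable extension of $z$ outside $\calq$, and consider weak solutions in $L^2(0,T;V)\cap W^{1,2}([0,T];V')$.

Corollary 3.2 of \cite{B} states that, for $\alpha<1/26$, one can achieve $-2\lbb^{1/4}\le z(T)\le\rho+2\lbb^{1/4}$ on $\ooo^*$. For small $\lbb$, this implies condition \eqref{e5.2} below. So that result cannot be made uniform in $\lbb$.

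\begin{theorem}\label{t5.1}
Assume {\rm(H)}, $d\le3$, $T>0$ and $0<\alpha\le1/10$, and let $\ooo^*\subset\ooo$ have an interior point. There are $c,\lbb_0>0$ such that, if $\lbb\le\lbb_0$ and a weak solution to \eqref{e5.1} satisfies
\begin{equation}\label{e5.2}
-\lbb^\alpha\le z(T)\le\rho+\lbb^\alpha\quad\mbox{a.e. in }\ooo^*,
\end{equation}
then $\|u\|_{L^2(\Sigma)}\ge c\sqrt{\log(1/\lbb)}$.
\end{theorem}

\begin{proof}
Here constants may depend on $T$. Put $E=1+\|u\|_{L^2(\Sigma)}$ and $H=H_\lbb(z)$. Since $\vp\le H\le k^*$, the energy estimate gives
$$\sup_t|z(t)|_2+\|\pp_tz\|_{L^2(0,T;V')}\le CE\vp^{-1/2},\qquad\|z\|_{L^2(0,T;V)}\le CE\vp^{-1}.$$
For $0<s\le\lbb$, we deduce that
$$\int_0^{T-s}|z(t+s)-z(t)|_2^2\,dt\le2s\|\pp_tz\|_{L^2(0,T;V')}\|z\|_{L^2(0,T;V)}\le C\lbb\vp^{-2}E^2.$$
The same bound holds, away from $\Gamma$, for translations in space of length at most $\lbb$. The part of $\calq$ within distance $\lbb$ of $\Sigma$ or of $\{t=T\}$ has measure $O(\lbb)$. As $H-h_\lbb(z)$ is bounded, we obtain
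$$\int_\calq|H-h_\lbb(z)|^3\le C\int_\calq|H-h_\lbb(z)|^2\le C\lbb\vp^{-4}E^2.$$

Let $y$ solve \eqref{e1.1} with the same $u$. By \eqref{e2.2}, $|y(t)|_2\le CE$. The function $z(t)-y(t)$ has mean zero, so we may solve $-\Delta\phi=z-y$, $\pp_\nu\phi=0$. Since $d\le3$, we have $|\nabla\phi(t)|_6\le CE\vp^{-1/2}$. The function $\beta_\lbb(r)=\int_0^rh_\lbb$ satisfies $|\beta_\lbb-\beta|\le C\vp$. Testing the difference of the two equations with $\phi$, we find
$$\frac12\frac d{dt}|\nabla\phi|_2^2+\int_\ooo(\beta_\lbb(z)-\beta(y))(z-y)\,dx=\int_\ooo(h_\lbb(z)-H)\nabla z\cdot\nabla\phi\,dx.$$
We use the monotonicity of $\beta$, H\"older's inequality with exponents $3,2,6$, and $\lbb\le\vp^{10}$. This yields
\begin{equation}\label{e5.3}
|\nabla\phi(T)|_2^2\le C\vp^{\frac12}E+C\lbb^{\frac13}\vp^{-\frac{17}6}E^{\frac83}\le C\vp^{\frac12}E^{\frac83}.
\end{equation}

Let $\ooo_0$ be a ball whose double lies in $\ooo^*$. Apply Theorem \ref{t3.1} with $r=c_1/E$, where $c_1$ is so small that the right side of \eqref{e3.1} is less than $|\ooo_0|$ and $r$ is less than the radius of $\ooo_0$. We get a ball $B_r(x)\subset\ooo^*$ in which $|\theta(T)|>e^{-CE^2}$. By continuity, $\theta(T)$ has one sign there, say positive. Then \eqref{e5.2} gives $y(T)-z(T)\ge k_2^{-1}e^{-CE^2}-\vp$ in $B_r(x)$. Choose $0\le\omega\in C_0^\infty(B_r(x))$ with integral $1$ and $|\nabla\omega|_2\le Cr^{-1-d/2}$. By \eqref{e5.3},
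$$k_2^{-1}e^{-CE^2}\le\vp+|\nabla\phi(T)|_2|\nabla\omega|_2\le C\lbb^{\alpha/4}E^4.$$
Hence $E^2\ge c\log(1/\lbb)$, as claimed.
\end{proof}

\begin{remark}\label{r5.2}
The bounds of Section \ref{s3} hold for all $T$, but we have shown that they are sharp only when $T\ge CE$, where $E$ is the total heat. This is the range relevant to Theorem \ref{t4.2}. When $T$ is fixed and $E\to\infty$, the fronts must move fast and the a priori bound in Lemma \ref{l4.3} is lost. The optimal cost in that regime, and the optimal rate in Theorem \ref{t5.1}, are not determined here.
\end{remark}

\end{document}
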